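# Belief Updating from Dynamic Programs for Cost Based Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-based abduction looks for the cheapest proof of the evidence, while belief updating must account for all proofs at once. We show that a dynamic program for the first problem yields an approximation scheme for the second. Consider an AND/OR network with independent roots. Suppose we are given a directed graph, with arcs labeled by assumptions, whose shortest path length equals the cost of the cheapest proof for every choice of non-negative costs. We prove that the probability of the evidence then has a fully polynomial randomized approximation scheme, and that the posterior can be approximately sampled in polynomial time. An assumption may label many arcs, even on the same path. If the cheapest proof cost is instead computed by a general $(\min,+)$ circuit, we obtain quasi-polynomial time. If the shortest path is only correct to within a fixed factor greater than 1, the approximation problem is NP-hard.

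## 1 Introduction

Charniak and Shimony [3] gave cost-based abduction a semantics by reading costs as negative logarithms of probabilities. A cheapest complete model is then a MAP assignment of a belief network. Their application, however, called for the probabilities of individual statements. They imitated these by believing whatever held in all the nearly optimal solutions, and found that this agreed with belief updating on their examples.

Such agreement cannot be expected in general, since many expensive proofs may together outweigh a cheap one. The question remains whether a good method for finding cheapest proofs can be turned into a good method for belief updating. For unrestricted networks even approximate updating is NP-hard [5]. The obvious conversion of a dynamic program, which replaces $(\min,+)$ by $(+,\times)$, also fails. It counts a possible world once for every proof that holds there, and can be wrong by an exponential factor.

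Polynomial approximation schemes are known for several classes of networks. They include disjunctive normal forms [13], nondeterministic automata [1], and circuits in which conjuncts never share a variable [14]. Feng, Fu and Guo [7] recently added two-terminal reliability in arbitrary graphs, settling a long-standing problem.

We prove a general conversion theorem. It applies to every dynamic program that can be written as a shortest path computation over the assumption costs, provided that the program is correct for all non-negative costs. Nothing is required of the order or frequency with which it reads the assumptions. From such a program we approximate the probability of the evidence, however small, and sample the posterior, in time polynomial in the size of the program. The existence of the schemes in [1], [7] and [13] follows as a special case. For arbitrary $(\min,+)$ circuits we obtain quasi-polynomial time, and we leave polynomial time open. We know of no earlier subexponential scheme for either class.

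Section 2 defines the programs. Section 3 constructs a random walk from a program and proves the main theorem. Section 4 examines the reach and the limits of the theorem, Section 5 compares it with earlier schemes, and Section 6 comments on implementation.

## 2 Path Program Representation for Rule Systems

As in [3], we take a rule system to be an AND/OR DAG in which only roots may be assumed. The roots are $1,\dots,n$. They are independent, and root $i$ has a rational prior $p_i\in(0,1)$.

A *world* is a set $X$ of true roots, which we also treat as a bit vector. It determines a complete model. We write $\mu_i(1)=p_i$, $\mu_i(0)=1-p_i$ and $\mu(X)=\prod_i\mu_i(X_i)$. A *fresh bit* for root $i$ is an independent draw from $\mu_i$.

A family of worlds is *increasing* if it is closed under supersets, and *decreasing* if it is closed under subsets. The worlds that prove the evidence form an increasing family $\mathcal E$, which we assume is not empty. For costs $c_i\ge 0$, the cheapest proof costs

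$$\mathrm{opt}(c)=\min_{X\in\mathcal E}\ \sum_{i\in X}c_i .$$

This is the partial model problem of [3]: roots that the proof does not use cost nothing.

**Definition 1** *A path program is a directed graph with distinguished nodes $s\ne t$. Each arc is either labeled by a root or unlabeled. An arc labeled $i$ has length $c_i$, and an unlabeled arc has length 0. The program is* exact *for $\mathcal E$ if, for all $c\ge0$, its shortest $s$–$t$ path has length $\mathrm{opt}(c)$.*

Cycles and parallel arcs are allowed. An arc from $u$ to $v$ labeled $i$ may be read as the rule $u\wedge i\rightarrow v$. The program pays for every use of an assumption, whereas a proof pays only once. We call a path *open* in $X$ if all its labels belong to $X$.

The following is the path version of a characterization due to Jukna [12].

**Theorem 1** *A path program is exact for $\mathcal E$ iff both of the following hold:*

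1. *The set of labels on any $s$–$t$ path belongs to $\mathcal E$.*
2. *Every $X\in\mathcal E$ has an open $s$–$t$ path that repeats no label.*

Proof: Condition 1 makes every path length at least $\mathrm{opt}(c)$, and condition 2 supplies a path attaining it. Conversely, suppose the program is exact. Giving cost 0 to the labels of a path, and cost 1 to all other roots, proves condition 1. For condition 2 we may take $X$ minimal in $\mathcal E$. Give its roots cost 1 and all others cost $n+1$. A shortest path has length $|X|$, so it is open in $X$. By condition 1 and minimality it uses every root of $X$, hence each exactly once, Q.E.D.

Thus $\mathcal E$ is the event that some $s$–$t$ path is open. From now on we delete loops and nodes unreachable from $s$. Let $d$ be $n$ plus the number of arcs. There are at most $d$ nodes other than $s$.

**Definition 2** *Number the arcs $1,2,\dots$, and give arc $j$ weight $2^{-j}$, plus 1 if it is labeled. The* canonical path *to $u$ in a world $X$ is the lightest open path from $s$ to $u$, if there is one.*

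We use three properties of these paths.

- **(C1)** The canonical path is unique, and its prefixes are canonical. Indeed, weights are positive, and different sets of arcs have different weights.
- **(C2)** It remains canonical when roots that do not label it are made false, since this only removes competitors.
- **(C3)** In an exact program, the canonical path to $t$ repeats no label. Otherwise Theorem 1, applied to its set of labels, gives an open path with fewer labeled arcs, and that path is lighter.

Let $A_u$ be the event that there is an open path from $s$ to $u$, and $B_u$ the event that there is one from $u$ to $t$. Put $\alpha_u=P(A_u)$ and $\beta_u=P(B_u)$. For an arc $e$, put $r_e=p_i$ if its label is $i$, and $r_e=1$ if it is unlabeled.

Harris's inequality [10] states that $P(F\cap G)\ge P(F)P(G)$ for increasing events $F,G$ of independent bits. Since open paths can be concatenated, it gives

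$$\alpha_v\beta_v\le P(\mathcal E),\qquad \alpha_u\,r_e\,\beta_v\le P(\mathcal E)\tag{1}$$

for every node $v$ and every arc $e$ from $u$ to $v$.

## 3 Belief Updating for Path Programs

We construct a random walk that carries a world along the program. We show that the posterior can be transported from $t$ back to $s$ without overloading any transition of the walk. By reversibility, a walk started at $s$ then finds nearly all of the posterior.

The walk depends on weights $w_u>0$, with $w_s=1$. Its states are the pairs $(u,X)$ with $X\in A_u$. The states with $u=s$ form the *ground*. Put $\pi(u,X)=\mu(X)/w_u$. A step chooses uniformly among the $d$ roots and arcs, and acts as follows.

1. For a root $i$, flip bit $i$ of $X$ to get $X'$. If $X'\in A_u$, move from $(u,X)$ to $(u,X')$ with probability $\min(1,\mu(X')/\mu(X))$.
2. For an arc $e$ from $u$ to $v$ with label $i$:
   - From $(u,X)$, move to $(v,X\cup\{i\})$ with probability $\min(1,r_ew_u/w_v)$.
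   - From $(v,X)$ with $i\in X$, replace bit $i$ by a fresh bit to get $X'$. If $X'\in A_u$, move to $(u,X')$ with probability $\min(1,w_v/(r_ew_u))$.
3. For an unlabeled arc, do the same without testing or changing any bit.

In all other cases the walk stays where it is. Let $K$ be the transition matrix and $Q(x,y)=\pi(x)K(x,y)$. A root move between $(u,X)$ and $(u,X')$, and an arc move whose state at the tail is $(u,X')$, contribute respectively

$$\frac{\min(\mu(X),\mu(X'))}{d\,w_u}\qquad\text{and}\qquad\frac{\mu(X')}{d}\min\Big(\frac1{w_u},\frac{r_e}{w_v}\Big)\tag{2}$$

to $Q$ in each direction. So $Q$ is symmetric.

The difficulty is that the same roots influence both $A_u$ and $B_u$. A posterior world whose path passes through $u$ may be very unusual among the worlds in $A_u$, because it also satisfies $B_u$. We give two ways of removing this bias. One will depend only on the part of the program before $u$, and the other on the part after it.

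**Definition 3** *Let $I$ be a set of roots, $D$ a decreasing family and $B$ an increasing family of subsets of $I$, and $X\in D\cap B$. The following two sweeps visit $i\in I$ in increasing order, using independent fresh bits.*

1. *The $D$-sweep produces $S$. Call $i$* blocked *if $(S_{<i},1,X_{>i})\notin D$. If $i$ is blocked, set $S_i=0$. Otherwise let $S_i$ be fresh.*
2. *The $B$-sweep produces $Z$ and an auxiliary vector $V$. Call $i$* needed *if $(V_{<i},0,X_{>i})\notin B$. If $i$ is needed, set $V_i=1$ and let $Z_i$ be fresh. Otherwise let $V_i$ be fresh and set $Z_i=X_i$.*

*For $0\le k\le n$, the $k$-th* splice *is $H_k(S,Z)=(S_{\le k},Z_{>k})$.*

The splices lead from $Z$ to $S$ one bit at a time. The next theorem, on which everything else rests, bounds the probability of every vector at every point along the way. In it $\mu$ denotes the prior on $I$.

**Theorem 2** *Every splice belongs to $D$. For every $k$ and every $h\subseteq I$,*

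$$\sum_{X\in D\cap B}\mu(X)\,P(H_k=h\mid X)\ \le\ \mu(B)\,\mu(h).$$

Proof: By induction on $i$, we have $(S_{\le i},X_{>i})\in D$ and $(V_{\le i},X_{>i})\in B$. Consequently a blocked $i$ has $X_i=0$, a needed $i$ has $X_i=1$, and $V\in B$. Also $Z\subseteq X$, so $H_k\subseteq(S_{\le k},X_{>k})$, and therefore $H_k\in D$.

Fix $h$ and a vector $y\in B$. The event $\{H_k=h,\ V=y\}$ prescribes $S_{\le k}$ and all of $V$. Given $X$, it therefore decides which $i\le k$ are blocked and which $i$ are needed. This status of $i$ depends on $X$ only through $X_{>i}$.

Multiply the prior of $X_i$ by the probability that step $i$ comes out as prescribed. For $X\in D\cap B$ we get

$$\mu(X)\,P(H_k=h,\ V=y\mid X)\ \le\ \prod_{i\in I}f_i,$$

where $f_i$ is given below and brackets denote indicators.

| Status of $i$ | $f_i$ |
|---|---|
| needed, $i\le k$, blocked | $0$ |
| needed, all other cases | $[X_i=y_i=1]\ p_i\,\mu_i(h_i)$ |
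| not needed, $i>k$ | $[X_i=h_i]\ \mu_i(h_i)\,\mu_i(y_i)$ |
| not needed, $i\le k$, blocked | $[X_i=h_i=0]\ (1-p_i)\,\mu_i(y_i)$ |
| not needed, $i\le k$, not blocked | $\mu_i(X_i)\,\mu_i(h_i)\,\mu_i(y_i)$ |

In every row, the sum over the two values of $X_i$ is at most $\mu_i(h_i)\mu_i(y_i)$.

The table defines $f_i\ge0$ for all $X\subseteq I$, so we may extend the sum to all such $X$. Since $f_i$ involves only $X_{\ge i}$, we can sum out the bits of $X$ in increasing order of $i$. The result is at most $\mu(h)\mu(y)$. Summing over $y\in B$ gives the theorem, Q.E.D.

For a real function $\varphi$ on states, let

$$\Delta(\varphi)=\sum_{x,y}Q(x,y)\,(\varphi(x)-\varphi(y))^2,$$

where the sum is over ordered pairs.

**Theorem 3** *Suppose the program is exact and $w_u\le\alpha_u$ for every $u$. If $\varphi$ vanishes on the ground, then*

$$\sum_{X\in\mathcal E}P(X\mid\mathcal E)\,\varphi(t,X)^2\ \le\ d^{\,5}\,\Delta(\varphi).$$

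Proof: Draw $X$ from the posterior. We construct a random route from $(t,X)$ to the ground, following the canonical path of $X$ backwards.

*The sweeps.* Let $v$ be a node on this path, $\gamma$ the prefix ending at $v$, and $T_v$ the set of labels of $\gamma$. Let $I_v$ consist of the remaining roots. Define

$$D_v=\{Y\subseteq I_v:\ \gamma\text{ is canonical in }T_v\cup Y\},\qquad B'_v=\{Y\subseteq I_v:\ Y\in B_v\}.$$

Both families depend only on $\gamma$. The first is decreasing by (C2). The second is increasing, and its prior on $I_v$ is at most $\beta_v$. The set $X\setminus T_v$ belongs to $D_v$ by (C1). It belongs to $B'_v$ because, by (C3), the rest of the canonical path uses no label in $T_v$.

Let $S_v$ and $Z_v$ be the results of the $D_v$-sweep and the $B'_v$-sweep of $X\setminus T_v$. All these sweeps are independent given $X$. At $t$ no root is needed, so $T_t\cup Z_t=X$.

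Now let $e$ be an arc of the path, from $u$ to $v$. If its label is $i$, then $I_u=I_v\cup\{i\}$ with $i\notin I_v$. Let $Z_e$ be $Z_v$ together with a fresh bit for $i$, and put

$$B'_e=\{Y\subseteq I_u:\ i\in Y,\ Y\setminus\{i\}\in B'_v\}.$$

In a $B'_e$-sweep, root $i$ is needed and every other root is treated as in a $B'_v$-sweep. So, given $X$, the vector $Z_e$ is distributed as the result of a $B'_e$-sweep of $X\setminus T_u$, independently of $S_u$. If $e$ is unlabeled, take $Z_e=Z_v$ and $B'_e=B'_v$. In either case the prior of $B'_e$ is at most $r_e\beta_v$.

*The route.* For each arc $e$ of the path, from last to first, the route does the following.

1. At node $v$, it passes through the worlds $T_v\cup H_k(S_v,Z_v)$ for $k=n,\dots,0$. This phase is omitted when $v=t$.
2. It moves from $(v,T_v\cup Z_v)$ to $(u,T_u\cup Z_e)$.
3. At node $u$, it passes through the worlds $T_u\cup H_k(S_u,Z_e)$ for $k=0,\dots,n$.

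Phase 3 ends at $(u,T_u\cup S_u)$, which is where phase 1 for the preceding arc begins. Index each step by its arc and its position among the $2n+1$ steps for that arc. Over the whole program there are at most $d^2$ such indices.

*The load.* For each node $v$, arc $e$ from $u$ to $v$, number $k$ and world $Y$, we claim that

$$P\big(v\text{ is on the path and }T_v\cup H_k(S_v,Z_v)=Y\big)\le\frac{\mu(Y)\,\beta_v}{P(\mathcal E)},\tag{3}$$

$$P\big(e\text{ is on the path and }T_u\cup H_k(S_u,Z_e)=Y\big)\le\frac{\mu(Y)\,r_e\beta_v}{P(\mathcal E)}.\tag{4}$$

Consider (3). Splices belong to $D_v$, so the prefix $\gamma$ must be the canonical path to $v$ in $Y$. Thus only one prefix contributes. For that prefix, every contributing $X$ contains $T_v$ and has $X\setminus T_v\in D_v\cap B'_v$. Apply Theorem 2 and multiply by $\prod_{i\in T_v}p_i/P(\mathcal E)$. The proof of (4) is the same, using $D_u$ and $B'_e$.

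It follows that for each index and all states $x\ne y$,

$$P(\text{the route has a step with this index, from }x\text{ to }y)\ \le\ d\,Q(x,y).\tag{5}$$

In phases 1 and 3 such a step flips one bit. By (1), (3) and (4), its probability is at most both $\pi(x)$ and $\pi(y)$, and (5) follows from (2). In phase 2, let the step lead from $(v,Y)$ to $(u,Y')$. Multiply (3), with $k=0$, by the probability of the fresh bit, if there is one. Using (1), the step has probability at most

$$\frac{\mu(Y')\,r_e\beta_v}{P(\mathcal E)}\ \le\ \mu(Y')\min\Big(\frac1{\alpha_u},\frac{r_e}{\alpha_v}\Big),$$

and again (5) follows from (2).

Finally, $\varphi(t,X)$ is the sum of the differences of $\varphi$ along the route. By the Cauchy–Schwarz inequality, its square is at most $d^2$ times the sum of their squares. By (5), each of the at most $d^2$ indices contributes at most $d\,\Delta(\varphi)$ to the expectation of that sum, Q.E.D.

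We have not shown that the walk mixes rapidly. Exactness constrains only $A_t$, and the other events $A_u$ may have large parts that the walk never finds. The algorithm therefore does not try to estimate each $\alpha_u$. It only raises $w_u$ until the walk spends little time at $u$.

**Theorem 4** *There is a randomized algorithm that takes an exact path program for $\mathcal E$, the priors, and $0<\varepsilon\le1/2$, and runs in time polynomial in the input length and $1/\varepsilon$. It returns:*

1. *a number that, with probability at least $3/4$, lies between $(1-\varepsilon)P(\mathcal E)$ and $(1+\varepsilon)P(\mathcal E)$;*
2. *a world whose distribution is within total variation distance $\varepsilon$ of the posterior.*

Proof: Put $\theta=\varepsilon^2/(256d^6)$, and let the walk halt with probability $\theta$ before each step. An *excursion* starts at $(s,X)$, with $X$ drawn from the prior. It ends when the walk halts or a step lands on the ground. For $u\ne s$, let $b_u$ be the expected number of visits of an excursion to states with node $u$.

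*Visits.* Let $g(x)$ be the probability that the walk started at $x$ reaches the ground before halting, with $g=1$ on the ground. Since $w_s=1$, an excursion starts at a ground state $x_0$ with probability $\pi(x_0)$. By the symmetry of $Q$,

$$\pi(x_0)\prod_{j=1}^m(1-\theta)K(x_{j-1},x_j)=\pi(x_m)\prod_{j=1}^m(1-\theta)K(x_j,x_{j-1}).$$

Sum this over all sequences that start on the ground, then stay off it, and end at $x$. We find that the expected number of visits to a state $x$ off the ground is $\pi(x)g(x)$. Hence

$$w_ub_u=\sum_{X\in A_u}\mu(X)\,g(u,X)\ \le\ \alpha_u.\tag{6}$$

*Good weights.* Call the weights *good* if $w_u\le\alpha_u$ and $b_u\le4$ for all $u\neq s$. Let $\varphi=1-g$. Off the ground we have $g=(1-\theta)Kg$, so $\varphi-K\varphi=\theta g/(1-\theta)$ there. For good weights this gives

$$\Delta(\varphi)=2\sum_x\pi(x)\,\varphi(x)\,(\varphi-K\varphi)(x)\ \le\ 4\theta\sum_{u\ne s}b_u\ \le\ 16\,\theta d .$$

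By Theorem 3, the posterior mean of $\varphi(t,X)^2$ is at most $\varepsilon^2/16$. So the posterior mean of $g(t,X)$ is at least $1-\varepsilon/4$, and (6) yields

$$(1-\varepsilon/4)\,P(\mathcal E)\ \le\ w_tb_t\ \le\ P(\mathcal E).\tag{7}$$

*The algorithm.* Put $\rho=\prod_ip_i$, $\Lambda=1+d\lceil\log_2(1/\rho)\rceil$ and $M=\lceil128\,d\Lambda/(\theta^2\varepsilon^3)\rceil$. Start with $w_u=\rho$ for all $u\ne s$. Repeat the following for at most $\Lambda$ rounds.

1. Run $M$ new excursions, and let $\hat b_u$ be the average number of visits to node $u$.
2. If some $\hat b_u>3$, double one such $w_u$ and begin a new round.
3. Otherwise stop, and return $w_t\hat b_t$.

The length of an excursion has second moment at most $2/\theta^2$. By Chebyshev's inequality and a union bound, with probability at least $1-\varepsilon/4$ every estimate in every round is within $\varepsilon/4$ of its mean. Assume that this happens.

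Initially $w_u\le\alpha_u$, since the world with all roots true belongs to $A_u$. A weight is doubled only when $b_u>2$, and then $2w_u<\alpha_u$ by (6). So $w_u\le\alpha_u\le1$ throughout, and the algorithm stops within $\Lambda$ rounds, with good weights. By (7) and $w_t\le P(\mathcal E)$, its answer is within $\varepsilon P(\mathcal E)/2$ of $P(\mathcal E)$.

*Sampling.* Keep the final weights. Run excursions until one halts at a state $(t,X)$, and return $X$. Each attempt succeeds with probability $\theta b_t\ge\theta/2$, by (7). The distribution of the result is proportional to $\mu(X)g(t,X)$ on $\mathcal E$, so it is at least $P(X\mid\mathcal E)\,g(t,X)$ at every $X$. Its distance from the posterior is therefore at most $\varepsilon/4$. Inaccurate estimates add at most $\varepsilon/4$.

Excursions have expected length at most $1/\theta$. Cutting off overlong runs and simulating the coins by fair bits gives a polynomial worst-case time, at a further cost of at most $\varepsilon/4$ in failure probability and in distance, Q.E.D.

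By sampling repeatedly, we obtain the posterior probability of every node of the network to within any additive error $\varepsilon$. For an assignment to any subset of the roots we also obtain relative error. Erase the labels that it makes true and delete the arcs whose labels it makes false. The program remains exact for the conditioned evidence, unless no $s$–$t$ path is left, in which case the probability is 0. Then apply Theorem 4 and Bayes' rule.

## 4 Evaluation of the Result

A path program extends one partial solution at a time. A general dynamic program may also combine two. The usual model for this is a *$(\min,+)$ circuit*, whose inputs are the costs $c_i$ and whose gates take the minimum or the sum of two earlier values. It is a *formula* if each gate feeds at most one other.

**Theorem 5** *Suppose we are given a $(\min,+)$ circuit of size $N$, on $n\ge2$ roots, that computes $\mathrm{opt}(c)$ for all $c\ge0$. Then both tasks of Theorem 4 can be performed in time $N^{O(\log n)}$ times a polynomial in the input length and $1/\varepsilon$. If the circuit is a formula, the time is polynomial.*

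The proof is in appendix A. Next, one might hope that a nearly exact program would be enough. It is not (see appendix B).

**Theorem 6** *Fix $\delta>0$. Approximating $P(\mathcal E)$ within a factor of 2 is NP-hard, even given a path program whose shortest path length lies between $\mathrm{opt}(c)$ and $(1+\delta)\,\mathrm{opt}(c)$ for all $c\ge0$.*

Nor should we expect to compute $P(\mathcal E)$ exactly. A directed graph with a different label on every arc is an exact program for two-terminal reliability, which is #P-hard [16].

The distinction in [3] between partial and complete models matters here. Suppose a path program finds cheapest *complete* models, for arbitrary non-negative costs on both truth values. Apply Theorem 1 to the $2n$ literals, and keep only the paths with exactly $n$ labeled arcs. These paths read every root once and describe precisely the satisfying models, so the scheme of [14] already applies. With partial models there is no such reduction, because minimal proofs have different sizes and a path that repeats labels may be shorter than a useful path that does not.

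To apply Theorem 4, one need only check the two conditions of Theorem 1. Appendix C does so for three examples, all of which use programs that repeat labels.

**Theorem 7** *Let the edges of a graph be present independently, with given rational probabilities. The probability of each of the following events has a fully polynomial randomized approximation scheme.*

1. *Two given vertices of a directed graph can each be reached from the other.*
2. *An undirected graph contains an odd cycle.*
3. *In a directed graph with letters on its edges, some walk between two given vertices spells a word accepted by a given nondeterministic automaton. Here the automaton is part of the input, and its language is assumed to be closed under deleting letters.*

## 5 Earlier Approximation Schemes

Arenas, Croquevielle, Jayaram and Riveros [1] approximately count the words of length $\ell$ accepted by a nondeterministic automaton. To recover this, take a root for each position and letter, and unroll the automaton into a path program. If it accepts $W$ words and all $n$ priors equal $p$, then

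$$Wp^\ell(1-p)^n\le P(\mathcal E)\le Wp^\ell,$$

so a small $p$ gives the count. A disjunctive normal form [13] is a special automaton.

Meel and de Colnet [14], improving the quasi-polynomial scheme of Gore et al. [9], handle circuits in which the two sides of every conjunction use disjoint variables. For that class their polynomial bound is better than Theorem 5. Our theorems need no such disjointness.

The closest work is that of Feng, Fu and Guo [7], which covers path programs with all labels distinct. Chen and Liu [4] obtain that case by a different method, and extend it to disjoint linkages. The current algorithm of [7] rests on the fact that a graph search leaves the arcs ahead of it unexamined. When labels are shared, the search reveals arcs that it has not yet reached, and this independence is lost. Theorem 2 takes its place.

Several of our tools are borrowed. The first version of [7] used a Markov chain with learned weights, in the manner of Jerrum, Sinclair and Vigoda [11], and our walk follows that approach. Bounding a quadratic form by random routes is the flow method of Sinclair [15]. Adjusting weights according to visit counts is familiar from Wang and Landau [17]. Each sweep of Definition 3, taken alone, is a proof of Harris's inequality in the variable-splitting style of van den Berg and Kesten [2]. The new steps are the bound for their splices and its use along canonical paths.

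## 6 Implementation

We have not implemented the algorithm, and the polynomial in our proof is far too large for practice. The procedure itself needs only coin tosses and reachability tests. Canonical paths and sweeps occur only in the analysis.

The algorithm does not check exactness, but it still has a guarantee without it. Take any path program, and let $\mathcal E$ be the event that an $s$–$t$ path is open. Let $\eta$ be the posterior probability that the canonical path repeats a label. The proof of Theorem 3 bounds the sum over all the other worlds, and $\varphi\le1$ on the exceptional ones. So, with probability at least $3/4$, the estimate lies between $(1-\eta-\varepsilon)P(\mathcal E)$ and $(1+\varepsilon)P(\mathcal E)$.

## 7 Conclusion

If a given path program finds the cheapest proof for all non-negative assumption costs, then approximate belief updating takes randomized polynomial time, for all independent priors. Allowing the program any fixed relative error makes the problem NP-hard. Whether the quasi-polynomial bound for general $(\min,+)$ circuits can be made polynomial remains open.

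## A Proof: General Dynamic Programs

A formula becomes a path program of linear size by reading sums as series connections and minima as parallel connections.

For a circuit, a *proof tree* starts at the output and expands one argument of each minimum and both arguments of each sum. The value of the circuit is the least total cost of the leaves of a proof tree. The argument of Theorem 1 applies to proof trees without change. So every minimal world of $\mathcal E$ is the leaf set of a tree with no repeated leaf, and such a tree has at most $n$ leaves.

Construct a path program whose nodes are stacks of at most $1+\lfloor\log_2n\rfloor$ gates or inputs. The node $s$ holds just the output gate, and $t$ is the empty stack. The arcs act on the top of the stack as follows.

1. A minimum is replaced by either argument.
2. A sum is replaced by both arguments, in either order, if there is room.
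3. An input $c_i$ is removed. This arc is labeled $i$, and the other arcs are unlabeled.

The program has size $N^{O(\log n)}$. Every $s$–$t$ path traverses a proof tree, so its length is at least $\mathrm{opt}(c)$.

Conversely, traverse a tree with at most $n$ leaves, always taking first the argument with fewer leaves. Whenever an argument is left waiting on the stack, the current subtree has at most half the leaves of its parent. The stack bound is therefore respected. So the program is exact, and Theorem 4 applies, Q.E.D.

## B Proof: Nearly Exact Programs

We reduce from Vertex Cover in graphs of maximum degree 3, which is NP-complete [8]. Fix an integer $k\ge1/(2\delta)$. Given such a graph $G$ with $m$ edges, replace each edge by a path with $2k$ numbered interior vertices, obtaining $G'$. Subdividing an edge twice raises the minimum cover size by one. So the minimum cover size $\tau$ of $G'$ is that of $G$ plus $km$.

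Let the roots be the $n$ vertices of $G'$, and let $\mathcal E$ consist of its vertex covers. For $1\le j\le2k$, let $C_j$ contain the $j$-th interior vertex of each path. Cutting at $C_j$ divides the edges of $G'$ into trees of at most $6k+1$ vertices. Vertices of $C_j$ lie in two trees, and all others in at most one.

The program first chooses $j$. Then, for each tree in turn, it chooses a vertex cover of that tree and reads its vertices. For fixed $k$ it has polynomial size. The labels of any path cover $G'$, so its length is at least $\mathrm{opt}(c)$. The sets $C_j$ are disjoint, so one of them carries at most a $1/(2k)$ fraction of the cost of a cheapest cover. That choice of $j$ gives a path of length at most $(1+\delta)\,\mathrm{opt}(c)$.

Now give every root the prior $p=2^{-n-3}$. Then $p^\tau\le P(\mathcal E)\le2^np^\tau$, and an approximation within a factor of 2 determines $\tau$, Q.E.D.

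## C Proof: The Three Examples

The roots are the edges of the input graph. Edges of probability 0 or 1 are handled by conditioning, as at the end of Section 3. For condition 2 of Theorem 1 it suffices to give a walk in the program with no repeated label, since cycles can be removed from it.

**Mutual reachability.** We use the two-token game of Feldman and Ruhl [6]. Let $a\ne b$ be the given vertices. The main nodes of the program are pairs of vertices, with $s=(a,a)$ and $t=(b,b)$. From $(x,y)$ the program may:

1. read an edge $x\to x'$ and go to $(x',y)$;
2. read an edge $y'\to y$ and go to $(x,y')$;
3. read a walk from $x$ to $y$ and go to $(y,x)$.

The third move uses auxiliary nodes $(x,y,z)$, where $z$ is the current vertex of the walk. On reaching $(x,y)$, the labels read so far contain walks from $a$ to $x$ and from $y$ to $a$. This proves condition 1.

For condition 2, let $F$ be a simple path from $a$ to $b$, and $R$ a simple path from $b$ to $a$, in the given world. Put $x_1=b$. Given $x_j$, let $y_j$ be the last vertex of $R$ that lies on $F$ at or after $x_j$. If $x_j\ne a$, let $x_{j+1}$ be the first vertex of $R$ after $y_j$ that lies on $F$.

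Both $x_{j+1}$ and $y_{j+1}$ come strictly before $x_j$ on $F$, so the process ends with $x_q=y_q=a$. The pieces of $R$ from $y_j$ to $x_{j+1}$ share no edge with each other or with $F$.

From $(y_{j+1},x_{j+1})$, advance the first token along $F$ to $x_j$, and move the second back along $R$ to $y_j$. Then make the third move along $F$, reaching $(y_j,x_j)$. Doing this for $j=q-1,\dots,1$ leads from $s$ to $t$ and reads no edge twice.

**Odd cycles.** The program chooses a starting vertex and follows edges, remembering the start, the current vertex and the parity of the length. It accepts on returning to the start with odd parity. An odd closed walk contains an odd cycle, and an odd cycle can be followed without repeating an edge.

**Path queries.** Take the product of the graph and the automaton, labeling each arc by its graph edge, and attach $s$ and $t$ by unlabeled arcs. Condition 1 is immediate. A shortest accepted walk in a given world repeats no edge, since removing a closed subwalk only deletes letters from its word. This gives condition 2, Q.E.D.
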